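\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\F{{\mathbb F}}
\def\X{{\bm X}}
\def\A{{\bm A}}
\def\B{{\bm B}}
\def\D{{\bm D}}
\def\G{{\bm G}}
\def\U{{\bm U}}
\def\V{{\bm V}}
\def\Y{{\bm Y}}
\def\Z{{\bm Z}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cs{{\mathrm{cs}}}
\def\collapse{{\mathsf{NP}\subseteq\mathsf{coNP/poly}}}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
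\DeclareMathOperator{\supp}{supp}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Dimension-free preprocessing for archetypal analysis\\ with additive error, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Archetypal analysis summarizes $N$ points in $\R^d$ by $k$ convex combinations of them. A common way to make it scale is to shrink the problem first, in particular by forming the archetypes from a small dictionary of data points. We study how far the problem can be shrunk when the data lie in a ball of radius $R$ and the root-mean-square error may increase by $\epsilon R$. With no further assumption, a randomized algorithm reduces it to size $k^{2^{\mathcal O(1/\epsilon)}}$, independently of $N$ and $d$, in time linear in $Nd$ for fixed $k$ and $\epsilon$. The dictionary it selects is accurate for all coefficient matrices at once, and hence for every step of alternating minimization. For every small fixed $\epsilon$ and $k\to\infty$, this size is optimal up to the constant in $\mathcal O(1/\epsilon)$, in two senses. Unconditionally, such a dictionary needs $k^{2^{\Omega(1/\epsilon)}}$ points in the worst case. Unless $\collapse$, any polynomial-time preprocessing whose output determines the optimal error within $\epsilon R$ needs $k^{2^{\Omega(1/\epsilon)}}$ bits. In contrast, $k$-means and principal component analysis reduce to size polynomial in $k/\epsilon$.
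\end{abstract}

\section{Introduction}

Archetypal analysis (AA), proposed by Cutler and Breiman \cite{CB}, describes a dataset through a few extreme patterns. For $\X=[x_1,\dots,x_N]\in\R^{d\times N}$ and an integer $k\ge2$, it asks for
\begin{equation}\label{aa}
\opt(\X)=\min_{\A\in\R_\cs^{N\times k},\,\B\in\R_\cs^{k\times N}}\cE(\A,\B),
\qquad
\cE(\A,\B)=\frac1{\sqrt N}\|\X-\X\A\B\|_F,
\end{equation}
where the subscript $\cs$ marks column stochastic matrices. The columns of $\X\A$ are the archetypes.

The data play two roles in \eqref{aa}. They are the points to be fitted, and they are the dictionary from which the archetypes are built. An instance therefore has three sizes: the dimension, the number of fitted points, and the size of the dictionary, also called the representation cardinality. The closest relatives of AA, $k$-means and principal component analysis (PCA), have no dictionary. Both can be reduced, for any data, to instances of size polynomial in $k$ and in the inverse accuracy \cite{FSS,CEMMP}.

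Han, Osting, Wang and Xu \cite{HOWX} sought such a reduction for AA. They pass to a rank-$p$ approximation of $\X$, and take as dictionary the vertices of an approximate convex hull found by random projections. Their guarantee is useful when the $(p+1)$-st singular value of $\X$ is small and a few points carry nearly all the curvature of the hull, and it requires a number of projections exponential in $p$. Some assumption is unavoidable along this route. If the data are $N$ orthonormal vectors, then deleting any one of them moves the convex hull by at least $1$ in the Hausdorff distance.

This leaves open how small AA can be made for general data. We answer this question when the error is additive and measured against the radius of the data. For fixed accuracy $\epsilon$, a dictionary of size polynomial in $k$ always suffices, even when the hull has no small approximation. The degree of the polynomial, however, is $2^{\Theta(1/\epsilon)}$. Under a standard complexity assumption, no other kind of efficient preprocessing that preserves the optimal value does better.

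\subsection{Related work}

See \cite{AEMM} for a survey of AA, and \cite{MH,CMH} for fast solvers of its convex subproblems. Dictionaries of extreme points are used in \cite{TKWB,MBB,DS}. The hull approximation in \cite{HOWX} rests on a curvature bound of Graham and Oberman \cite{GO}. Blum, Har-Peled and Raichel \cite{BHR} find small approximate hulls in high dimension, provided that one exists. Mair and Brefeld \cite{MB} construct additive-error coresets, which approximate the objective for given archetypes and so control the number of fitted points. We know of no earlier efficient method that selects, for arbitrary bounded data, a dictionary of size polynomial in $k$ whose hull contains $k$ near-optimal archetypes.

Conditional limits on preprocessing come from the theory of instance compression \cite{FS,DvM,Drucker}, which was extended to approximation in \cite{LPRS}. We use Drucker's theorem in the form given by Dell \cite{Dell}.

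Our proofs borrow several other ideas. The upper bound follows the Chambolle--Pock iteration \cite{CP} in the primal form analyzed by Malitsky \cite{Malitsky}. It simulates the iteration locally, in the spirit of \cite{PR}, with sample sizes graded as in multilevel Monte Carlo \cite{Giles}. The lower bounds encode a linear map by its restrictions to subspaces, a device familiar from probabilistically checkable proofs (see e.g.\ \cite{KMS}). They also use linearity testing \cite{BLR}, degree reduction by expanders \cite{PY} and universal factor graphs \cite{FJ}.

\subsection{Contributions of this paper}

Suppose that the data lie in a ball of radius $R$, and that an error $\epsilon R$ in \eqref{aa} is allowed.
\begin{itemize}
\item We give a randomized algorithm that selects a dictionary of $k^{2^{\mathcal O(1/\epsilon)}}$ data points in $k^{2^{\mathcal O(1/\epsilon)}}Nd$ operations. The dictionary is accurate for all $\B$ simultaneously (Theorem~\ref{thm:dict}). The dimension can then be lowered to $2^{\mathcal O(1/\epsilon)}\log k$ and the number of fitted points to $2^{\mathcal O(1/\epsilon)}k\log k$ (Theorem~\ref{thm:all}).
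\item For small $\epsilon$ and all $k\ge k_0(\epsilon)$, we construct data for which every dictionary that is accurate for all $\B$ has $k^{2^{\Omega(1/\epsilon)}}$ points (Theorem~\ref{thm:lb1}).
\item For small fixed $\epsilon$, we show that unless $\collapse$, every randomized polynomial-time preprocessing whose output determines $\opt(\X)$ within $\epsilon R$ needs $k^{2^{\Omega(1/\epsilon)}}$ bits in the worst case. The same bound holds for efficiently computed dictionaries that are only required to support one near-optimal solution (Theorem~\ref{thm:lb2}).
\end{itemize}
The inclusion $\collapse$ would collapse the polynomial hierarchy. Our results concern worst-case size. The constants in $\mathcal O(1/\epsilon)$ and $\Omega(1/\epsilon)$ differ, and the algorithm is not meant to be run as written.

\subsection{Outline}

Section~\ref{sec:alt} defines dictionaries through the alternating minimization algorithm. Section~\ref{sec:dim} shows that once a small dictionary is known, the other two sizes are easy to reduce. Section~\ref{sec:card} constructs the dictionary, and Section~\ref{sec:comb} combines the two steps. Section~\ref{sec:lb} proves the lower bounds.

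\subsection{Notation}

The objective is invariant under translation and homogeneous under scaling. We therefore assume throughout that
\[
\|x_i\|_2\le1\quad\text{for all } i\in[N]=\{1,\dots,N\},\qquad 0<\epsilon\le1 .
\]
For $T\subseteq[N]$, $\X_T$ is the submatrix of columns indexed by $T$, and $\co(\cdot)$ is the convex hull of the columns of a matrix. We say that $\A$ is \emph{supported on $T$} if its other rows vanish, and write $\opt_T(\X)$ for the minimum in \eqref{aa} over such $\A$. We put $\cE(\A)=\min_\B\cE(\A,\B)$. The letters $C$ and $c$ in bounds denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\section{Dictionaries for alternating minimization}\label{sec:alt}

The standard algorithm for AA \cite{CB} minimizes $\cE$ over $\B$ and over $\A$ in turn. The update of $\A$ is a quadratic program in $Nk$ variables, and the purpose of a dictionary is to make this program small. Since the matrices $\B$ that will occur are not known in advance, we ask for the following.

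\begin{definition}\label{def:dict}
A set $T\subseteq[N]$ is a \emph{$(k,\epsilon)$-dictionary} for $\X$ if, for every $\B\in\R_\cs^{k\times N}$,
\[
\min_{\A\text{ supported on }T}\cE(\A,\B)\le\min_{\A}\cE(\A,\B)+\epsilon .
\]
\end{definition}

Taking an optimal $\B$ shows that such a set satisfies $\opt_T(\X)\le\opt(\X)+\epsilon$.

We next describe the update of $\A$ in a suitable norm. Fix $\B$, discard its zero rows, and set
\begin{equation}\label{piW}
\pi_j=\frac1N\sum_{i}\B[j,i],\qquad
\bar x_j=\frac1{N\pi_j}\sum_i\B[j,i]\,x_i,\qquad
W_{jl}=\frac{(\B\B^T)[j,l]}{N\pi_j}.
\end{equation}
Because $\B$ is column stochastic, $\pi$ is a probability vector, $\sum_lW_{jl}=1$ and $\sum_j\pi_jW_{jl}=\pi_l$. Give the matrices $\Z=[z_j]$ of archetypes the inner product $\langle\Z,\Z'\rangle_\pi=\sum_j\pi_j\langle z_j,z_j'\rangle$. Let $\cB\Z=\Z\B/\sqrt N$, with the Frobenius inner product on the range, and let $\bar\X=[\bar x_j]$. Jensen's inequality and a computation of the adjoint give
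\begin{equation}\label{adj}
\|\cB\Z\|_F\le\|\Z\|_\pi,\qquad
\cB^*(\X/\sqrt N)=\bar\X,\qquad
(\cB^*\cB\Z)[:,j]=\sum_lW_{jl}z_l .
\end{equation}
Thus the gradient with respect to one archetype involves the others only through an average, which can be sampled.

We will use two standard facts about sparse convex combinations.

\begin{lemma}[Maurey, see \cite{Pisier}]\label{lem:maurey}
For $S\subseteq[N]$ and an integer $s\ge1$, each point of $\co(\X_S)$ is within $1/\sqrt s$ of an average of $s$ columns of $\X_S$, with repetitions allowed.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2]{Jaggi}}]\label{lem:fw}
Given $y\in\R^d$ and an integer $r\ge1$, one can compute deterministically, in $\mathcal O(rNd)$ operations, a convex combination $\Pi_r(y)$ of $\mathcal O(r)$ data points such that
\begin{equation}\label{gap}
\langle y-\Pi_r(y),\,z-\Pi_r(y)\rangle\le1/r\qquad\text{for all }z\in\co(\X).
\end{equation}
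\end{lemma}

Indeed, the maximum over $z$ in \eqref{gap} is the Frank--Wolfe duality gap of $\frac12\|\cdot-y\|_2^2$ on $\co(\X)$. The curvature constant of this function is at most $4$, whatever $y$ is, so one of the first $\mathcal O(r)$ Frank--Wolfe iterates qualifies. Each iteration maximizes one linear function over the data. This is also the basic operation of the hull algorithm in \cite{HOWX}.

\section{Data dimensionality reduction}\label{sec:dim}

Suppose for now that a set $T$ has been chosen. Given a list $S$ of $n$ indices and vectors $\widetilde x_i\in\R^p$ for $i\in T\cup S$, define the reduced objective
\begin{equation}\label{red}
\widetilde\cE(\A)=\min_{\B\in\R_\cs^{k\times n}}\frac1{\sqrt n}\big\|\widetilde\X_S-\widetilde\X_T\A[T,:]\B\big\|_F
\qquad(\A\text{ supported on }T).
\end{equation}

\begin{theorem}\label{thm:sketch}
For every nonempty $T\subseteq[N]$ there are
\[
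n\lesssim k\epsilon^{-8}\log(2|T|),\qquad p\lesssim\epsilon^{-4}\log(|T|+n),
\]
and a randomized algorithm that computes $S$ and the $\widetilde x_i$, with $\mathcal O(\log(2p/\epsilon))$ bits per entry, in $\mathcal O((|T|+n)pd)$ operations. With probability at least $0.9$,
\[
|\widetilde\cE(\A)^2-\cE(\A)^2|\le\epsilon^2\qquad\text{for all $\A$ supported on $T$}.
\]
\end{theorem}

\begin{proof}
The number $\cE(\A)^2$ is the average of $\dist(x_i,\co(\X\A))^2\in[0,4]$ over $i\in[N]$. Each term changes by at most $4\eta$ if every archetype moves by at most $\eta$ inside the unit ball. Take $\eta=\epsilon^2/32$. By Lemma~\ref{lem:maurey}, the $k$-tuples of points of $\co(\X_T)$ have an $\eta$-net of size at most $|T|^{k\lceil\eta^{-2}\rceil}$. Draw the entries of $S$ independently and uniformly. By Hoeffding's inequality and a union bound, with probability $0.95$ the averages over $S$ and over $[N]$ differ by at most $\epsilon^2/4$ on the net. They then differ by at most $\epsilon^2/2$ for all $\A$ supported on $T$.

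By the Johnson--Lindenstrauss lemma with random signs \cite{Ach}, with probability $0.95$ a random map into $\R^p$ preserves all inner products among the $x_i$, $i\in T\cup S$, within $\epsilon^2/16$. Obtain $\widetilde x_i$ by rounding each entry to a grid in $[-2,2]$ of mesh about $\epsilon^2/(100\sqrt p)$. The inner products are then preserved within $\epsilon^2/8$. A residual $x_i-\X\A b$, where $i\in S$ and $b$ is a probability vector, is a combination of these points whose coefficients have $\ell_1$ norm at most $2$. Its squared norm therefore changes by at most $\epsilon^2/2$.
\end{proof}

\section{Representation cardinality reduction}\label{sec:card}

We now construct the dictionary. For a fixed $\B$, an accelerated first-order method finds $\epsilon$-accurate archetypes in $\mathcal O(1/\epsilon)$ steps. If the averages in \eqref{adj} are sampled, then each new archetype is a function of a few earlier ones, and this function does not depend on $\B$. We can therefore list every point that the method could produce for any $\B$. Algorithm~\ref{alg:dict} does so.

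\begin{algorithm}[ht]
\caption{Dictionary selection}\label{alg:dict}
\begin{algorithmic}[1]
\REQUIRE data $\X$, number of archetypes $k$, accuracy $\epsilon$
\STATE set $r=2\lceil12/\epsilon\rceil$, and draw a list $S_0$ of $n_0=(80kr^4)^2$ independent uniform indices
\STATE let $\cM$ be the set of averages of $r^4$ columns of $\X_{S_0}$, and let $\cP_0=\{x_1\}$
\FOR{$t=0,\dots,r-1$}
\STATE obtain $\cP_{t+1}$ by adding to $\cP_t$ all the points
\[
\Pi_r\Bigg(v-\frac14\bigg[(t+1)(x_1-\hat x)+\sum_{u=1}^t\frac1{(t-u+2)^3}\sum_{a=1}^{(t-u+2)^4}(p_{u,a}-p'_{u,a})\bigg]\Bigg)
\]
with $v\in\cP_t$, $\hat x\in\cM$ and $p_{u,a},p'_{u,a}\in\cP_u$
\ENDFOR
\RETURN the set $T$ of indices that occur in the convex combinations computed for $\cP_r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dict}
Let the columns of $\X$ lie in the unit ball, $k\ge2$ and $0<\epsilon\le1$. Algorithm~\ref{alg:dict} takes at most $k^{2^{C/\epsilon}}Nd$ operations and returns $T$ with $|T|\le k^{2^{C/\epsilon}}$. With probability at least $0.9$, simultaneously for all $\B\in\R_\cs^{k\times N}$,
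\begin{equation}\label{dictsq}
\min_{\A\text{ supported on }T}\cE(\A,\B)^2\le\min_\A\cE(\A,\B)^2+\epsilon^2 .
\end{equation}
In particular, $T$ is then a $(k,\epsilon)$-dictionary.
\end{theorem}

\begin{remark}
The number of samples that round $t$ takes from round $u$ depends only on $t-u$. This is why the exponent grows by a constant factor per round. Taking $\mathrm{poly}(1/\epsilon)$ samples from the latest round would give the exponent $2^{\mathcal O(\epsilon^{-1}\log(1/\epsilon))}$, which would not match Section~\ref{sec:lb}. Few samples suffice because we sample differences of iterates, whose squared norms have a bounded sum.
\end{remark}

We first show that $\cM$ approximates the weighted means in \eqref{piW}.

\begin{lemma}\label{lem:means}
With probability at least $0.9$, for every $\B$ there is a matrix $\hat\X=[\hat x_j]$ with columns in $\cM$ such that $\|\bar\X-\hat\X\|_\pi\le2/r^2$.
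\end{lemma}

\begin{proof}
Let $h(v)=\max_{i\in S_0}\langle v,x_i\rangle$ and
\[
\theta=\sup_{\|v\|_2\le1}\frac1N\sum_{i\in[N]}\big(\langle v,x_i\rangle-h(v)\big)_+ .
\]
The function $(\langle v,\cdot\rangle-h(v))_+$ vanishes on the sample. Hence $\theta$ is at most the largest difference between the average over $[N]$ and the average over $S_0$ of $(\langle v,\cdot\rangle-a)_+$, where $\|v\|_2\le1$ and $|a|\le1$. Symmetrization and contraction \cite{LT} give, with independent random signs $\sigma_i$,
\[
\E\,\theta\le\frac2{n_0}\,\E\Big[\Big\|\sum_{i\in S_0}\sigma_ix_i\Big\|_2+\Big|\sum_{i\in S_0}\sigma_i\Big|\Big]\le\frac4{\sqrt{n_0}} .
\]
So $\theta\le1/(2kr^4)$ with probability at least $0.9$.

For any $\B$, the distance $\delta_j$ from $\bar x_j$ to $\co(\X_{S_0})$ equals $\langle v,\bar x_j\rangle-h(v)$ for some $\|v\|_2\le1$. Since $0\le\B[j,i]\le1$, we get $\pi_j\delta_j\le\theta$. Since $\delta_j\le2$, it follows that $\sum_j\pi_j\delta_j^2\le2k\theta\le r^{-4}$. Passing from $\co(\X_{S_0})$ to $\cM$ costs another $r^{-2}$, by Lemma~\ref{lem:maurey}.
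\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
\emph{Size and time.} Put $\Lambda=\log(2n_0^{r^4})$, so that $\log(2|\cM|)\le\Lambda\lesssim r^5\log k$. Count the points of $\cP_t$ with multiplicity. Then
\[
\log|\cP_{t+1}|\le\log|\cP_t|+\Lambda+2\sum_{u=1}^t(t-u+2)^4\log|\cP_u| .
\]
As $\sum_{i\ge0}(i+2)^440^{-i}<19$, induction gives $\log|\cP_t|\le40^t\Lambda$. Each point takes $\mathcal O(rNd+r^5d)$ operations and contributes $\mathcal O(r)$ indices. Both bounds follow.

\emph{A random iteration.} Assume the event of Lemma~\ref{lem:means}, and fix $\B$ and $\hat\X$. We define random matrices $\V_0,\dots,\V_r$, which are used only in this proof. All columns of $\V_0$ equal $x_1$. Write $\D_u=\V_u-\V_{u-1}$ and
\begin{align*}
\G_t&=\cB^*\cB\Big(\V_t+\sum_{u=1}^t\V_u\Big)-(t+1)\bar\X\\
&=(t+1)(\V_0-\bar\X)+\sum_{u=1}^t(t-u+2)\,\cB^*\cB\D_u .
\end{align*}
Form $\hat\G_t$ from the second line by making two replacements. Replace $\bar\X$ by $\hat\X$. Replace column $j$ of $\cB^*\cB\D_u$ by the average of $(t-u+2)^4$ columns of $\D_u$, whose indices are drawn afresh and independently from the distribution $(W_{jl})_l$. Set
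\[
\V_{t+1}=\Pi_r\big(\V_t-\tfrac14\hat\G_t\big),
\]
applying $\Pi_r$ to each column. By induction, the columns of $\V_t$ lie in $\cP_t\subseteq\co(\X_T)$.

Write $\hat\G_t=\G_t+(t+1)(\bar\X-\hat\X)+\bm\xi_t$. Given the past, $\bm\xi_t$ has mean zero. Since $\sum_j\pi_jW_{jl}=\pi_l$, its conditional second moment is at most $\sum_{u=1}^t(t-u+2)^{-2}\|\D_u\|_\pi^2$. Hence, for every $\ell\le r$,
\begin{equation}\label{noise}
\sum_{t=0}^{\ell-1}\E\|\bm\xi_t\|_\pi^2\le\sum_{u=1}^{\ell}\E\|\D_u\|_\pi^2 .
\end{equation}

\emph{An energy estimate.} Let $\Z_\star$ minimize $\|\cB\Z-\X/\sqrt N\|_F$ over matrices with columns in $\co(\X)$. Put
\[
\bm\rho=\cB\Z_\star-\X/\sqrt N,\quad
\U_t=\V_t-\Z_\star,\quad
\Y_t=\sum_{u=1}^t\cB\U_u,\quad
\gamma_t=\langle\bm\rho,\cB\U_t\rangle .
\]
Then $\|\U_t\|_\pi\le2$, and $\gamma_t\ge0$ by the optimality of $\Z_\star$. From \eqref{gap},
\begin{equation}\label{step}
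8\langle\D_{t+1},\U_{t+1}\rangle_\pi+2\langle\hat\G_t,\U_{t+1}\rangle_\pi\le8/r .
\end{equation}
By \eqref{adj}, $\G_t=\cB^*(\Y_t+\cB\U_t+(t+1)\bm\rho)$. For $t<r$, the terms on the left of \eqref{step} therefore satisfy
\begin{align*}
8\langle\D_{t+1},\U_{t+1}\rangle_\pi&=4\|\U_{t+1}\|_\pi^2-4\|\U_t\|_\pi^2+4\|\D_{t+1}\|_\pi^2,\\
2\langle\G_t,\U_{t+1}\rangle_\pi&=\|\Y_{t+1}\|_F^2-\|\Y_t\|_F^2+\|\cB\U_t\|_F^2-\|\cB\D_{t+1}\|_F^2+2(t+1)\gamma_{t+1}\\
&\ge\|\Y_{t+1}\|_F^2-\|\Y_t\|_F^2-\|\D_{t+1}\|_\pi^2+2(t+1)\gamma_{t+1},\\
2\,\E\langle\bm\xi_t,\U_{t+1}\rangle_\pi&=2\,\E\langle\bm\xi_t,\D_{t+1}\rangle_\pi\ge-\E\|\bm\xi_t\|_\pi^2-\E\|\D_{t+1}\|_\pi^2,
\end{align*}
and $2(t+1)\langle\bar\X-\hat\X,\U_{t+1}\rangle_\pi\ge-8/r$. Sum \eqref{step} over $t<\ell$, take expectations and use \eqref{noise}. Each $\E\|\D_u\|_\pi^2$ has coefficient at least $4-3>0$ and can be dropped. We obtain
\begin{equation}\label{energy}
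\E\Big[\|\Y_\ell\|_F^2+2\sum_{t=1}^\ell t\gamma_t\Big]\le4\|\U_0\|_\pi^2+16\le32\qquad(\ell\le r).
\end{equation}

\emph{Conclusion.} Let $h=r/2$ and $\Z=h^{-1}\sum_{t=h+1}^{r}\V_t$. The columns of $\Z$ lie in $\co(\X_T)$, and
\begin{align*}
\|\cB\Z-\X/\sqrt N\|_F^2-\|\bm\rho\|_F^2
&=\frac{\|\Y_r-\Y_h\|_F^2}{h^2}+\frac2h\sum_{t=h+1}^r\gamma_t\\
&\le\frac2{h^2}\Big(\|\Y_h\|_F^2+\|\Y_r\|_F^2+\sum_{t=1}^rt\gamma_t\Big).
\end{align*}
By \eqref{energy}, the expectation is at most $128/h^2\le\epsilon^2$. Some outcome of $\Z$ thus proves \eqref{dictsq}.
\end{proof}

\section{An approximate AA algorithm}\label{sec:comb}

The complete reduction has two steps, both run with accuracy $\epsilon/2$. First select $T$ by Algorithm~\ref{alg:dict}. Then form the reduced objective \eqref{red} by Theorem~\ref{thm:sketch}. As in \cite{HOWX}, minimizing the reduced objective is left to a solver.

\begin{theorem}\label{thm:all}
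Let the columns of $\X$ lie in the unit ball, $k\ge2$ and $0<\epsilon\le1$. The reduction takes at most $k^{2^{C/\epsilon}}Nd$ operations. Its output has at most $k^{2^{C/\epsilon}}$ bits and satisfies
\[
p\le2^{C/\epsilon}\log k,\qquad n\le2^{C/\epsilon}k\log k,\qquad|T|\le k^{2^{C/\epsilon}} .
\]
With probability at least $0.8$, every minimizer $\widetilde\A$ of $\widetilde\cE$ satisfies
\[
\cE(\widetilde\A)\le\opt(\X)+\epsilon,\qquad|\widetilde\cE(\widetilde\A)-\opt(\X)|\le\epsilon .
\]
\end{theorem}

Here the output is the pair $(\widetilde\X_S,\widetilde\X_T)$. The indices in $T$ are needed only to map a solution back to the original data.

\begin{proof}
The bounds on size and time follow from Theorems~\ref{thm:sketch} and~\ref{thm:dict}. If both steps succeed, then $\opt(\X)^2\le\opt_T(\X)^2\le\opt(\X)^2+\epsilon^2/4$ and $|\widetilde\cE(\widetilde\A)^2-\opt_T(\X)^2|\le\epsilon^2/4$. Moreover $\cE(\widetilde\A)^2\le\widetilde\cE(\widetilde\A)^2+\epsilon^2/4$. Both claims follow on taking square roots.
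\end{proof}

\section{Lower bounds}\label{sec:lb}

We now show that the exponent $2^{\mathcal O(1/\epsilon)}$ is necessary. The first bound is unconditional.

\begin{theorem}\label{thm:lb1}
There are absolute constants $c,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and every $k\ge k_0(\epsilon)$, there is a dataset in the unit ball of some $\R^d$ for which every $(k,\epsilon)$-dictionary has at least $k^{2^{c/\epsilon}}$ elements.
\end{theorem}

The second bound allows the preprocessing to produce any kind of output.

\begin{definition}
Fix $\epsilon$. An \emph{$\epsilon$-compression of size $s(k)$} is a randomized polynomial-time algorithm together with an arbitrary real-valued function on strings. The algorithm maps a rational matrix $\X$ with columns in the unit ball and an integer $2\le k\le N$ to a string of at most $s(k)$ bits. With probability at least $2/3$, the value of the function at this string is within $\epsilon$ of $\opt(\X)$.
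\end{definition}

Theorem~\ref{thm:all} provides an $\epsilon$-compression of size $k^{2^{C/\epsilon}}$.

\begin{theorem}\label{thm:lb2}
There are absolute constants $c,\epsilon_0>0$ such that, unless $\collapse$, the following hold for every fixed $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] There is no $\epsilon$-compression of size $\mathcal O(k^{2^{c/\epsilon}})$.
\item[(b)] No randomized polynomial-time algorithm finds, for all $k$ and all rational data in the unit ball, with probability at least $3/4$, a set $T$ with $|T|=\mathcal O(k^{2^{c/\epsilon}})$ and $\opt_T(\X)\le\opt(\X)+\epsilon$.
\end{enumerate}
The implicit constants and the polynomial running times are allowed to depend on $\epsilon$.
\end{theorem}

Both proofs have the same two ingredients. The first encodes a system of constraints as an AA instance, losing only a constant factor in the error. The second is a system with $L$ layers in which the length of the labels doubles from layer to layer, while errors only add up.

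\subsection{Encoding constraints as data}

Let $\F$ be a field with $q$ elements, where $q$ is a power of two.

\begin{definition}
A \emph{system} consists of variables and checks. A variable $v$ has a finite alphabet $\Sigma_v$. Some variables are \emph{inputs}, and these have $\Sigma_v=\F$. A check $w$ has a scope $S_w$ of between $1$ and $8$ variables and a nonempty list $\Sigma_w\subseteq\prod_{v\in S_w}\Sigma_v$ of allowed tuples. Every variable lies in some scope, and the \emph{degree} is the largest number of scopes containing one variable. A \emph{solution} is an assignment allowed by all checks.

A \emph{fractional assignment} $\mu$ gives a probability distribution $\mu_v$ on each $\Sigma_v$. It is \emph{pure} if $\mu_v$ is a point mass for every input $v$. Its \emph{defect} is
\[
\df(\mu)=\sum_w\df_w(\mu),\qquad\df_w(\mu)=\min_\nu\max_{v\in S_w}\|\nu_v-\mu_v\|_\infty,
\]
where $\nu$ ranges over the distributions on $\Sigma_w$ and $\nu_v$ is the marginal at $v$.
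\end{definition}

In the next lemma, some data points carry a \emph{tag} $(v,\lambda)$ with $\lambda\in\Sigma_v$, and none carries two. We say that $\A$ \emph{uses} $(v,\lambda)$ if some data point with this tag has a nonzero row in $\A$. Let $\beta(\mu,\A)$ be the number of variables $v$ for which $\mu_v(\lambda)>0$ for some pair $(v,\lambda)$ not used by $\A$.

\begin{lemma}\label{lem:enc}
Fix $\epsilon$. From a system with $m$ checks and degree at most $\kappa$, one can construct in polynomial time an integer $k\le54qm$ and a tagged rational dataset $\X$ in the unit ball with the following properties. The constant $C_\kappa$ depends only on $\kappa$.
\begin{enumerate}
\item[(i)] For each solution $s$ there is a matrix $\B_s$ with $\min_\A\cE(\A,\B_s)\le\epsilon$.
\item[(ii)] There is a pure $\mu$ with $\df(\mu)\le C_\kappa m\opt(\X)$.
\item[(iii)] For each solution $s$ and each $\A$, there is a fractional assignment $\mu$ with
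\[
\df(\mu)+\sum_{\text{inputs }v}\big(1-\mu_v(s_v)\big)+\beta(\mu,\A)\le C_\kappa m\,\cE(\A,\B_s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, implicit constants may depend on $\kappa$.

\emph{Construction.} Call the variables and checks \emph{objects}. There are at most $9m$ of them. We encode $q$ copies of the system, indexed by $a\in\F$. A \emph{type} is a tuple $u=(o,a,\sigma,i)$, where $o$ is an object, $a\in\F$, $\sigma\in\{+,-\}$ and $i\in[3]$. Let $k$ be the number of types.

The ambient space is the orthogonal sum of a type space and a label space. In the type space, choose signed coordinate vectors $\tau_u$ that are orthonormal, except that
\[
\tau_{(o,a,+,2)}=-\tau_{(o,a,+,1)} .
\]
The label space has an orthonormal basis $e_{v,\lambda}$, where $v$ is a variable and $\lambda\in\Sigma_v$. Put $y_v^a(\lambda)=e_{v,\lambda+a}$ if $v$ is an input, and $y_v^a(\lambda)=e_{v,\lambda}$ otherwise. For a check $w$ and $\lambda\in\Sigma_w$, put
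\[
y_w^a(\lambda)=-\frac18\sum_{v\in S_w}y_v^a(\lambda_v).
\]
There are four kinds of data points.
\begin{itemize}
\item \emph{Atoms} of type $u=(o,a,\sigma,i)$: the points $\tau_u+\sigma y_o^a(\lambda)$, $\lambda\in\Sigma_o$. If $o$ is a variable, the atom is tagged $(o,\lambda)$.
\item \emph{Anchors}: the points $\frac12(\tau_{(o,a,+,i)}+\tau_{(o,a,-,j)})$, $i,j\in[3]$. For fixed $(o,a)$ they form the edges of a graph $K_{3,3}$ on six types.
\item \emph{Check points}: $\big(8\tau_{(w,a,+,1)}+\sum_{v\in S_w}\tau_{(v,a,+,1)}\big)/(8+|S_w|)$, for each check $w$ and each $a$.
\item \emph{Symbol points}: $e_{v,\lambda}$, for each input $v$ and each $\lambda\in\F$.
\end{itemize}
Call the last three kinds \emph{heavy}. There are $H\le90qm$ heavy points. Each of the $N_0$ atoms is listed once, and each heavy point is listed $J=N_0\lceil4/\epsilon^2\rceil$ times. All points have norm at most $\sqrt2$, and their label parts have $\ell_1$ norm at most $1$. The dataset $\X$ consists of these points multiplied by $1/2$. Below, points and archetypes refer to the unscaled vectors.

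\emph{Proof of (i).} For a check $w$, let $s_w$ be the restriction of $s$ to $S_w$. Index the archetypes by types, and let archetype $(o,a,\sigma,i)$ be the atom of this type with $\lambda=s_o$. Anchors and check points are reproduced exactly with the coefficients in their definitions, because the label parts cancel. The symbol point $e_{v,s_v+a}$ is the average of the archetypes $(v,a,+,1)$ and $(v,a,+,2)$. Let $\B_s$ consist of these coefficients, with arbitrary columns for the atoms. Then $\cE\le2\sqrt{N_0/N}\le\epsilon$.

\emph{Setup for (ii) and (iii).} Take any $(\A,\B)$, with archetypes $z_l$. For each heavy point $x$, consider its repetition with the smallest residual. Let $\delta_x$ be the norm of this residual and $\hat b_x$ the corresponding column of $\B$. Since $N\le2JH$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Delta}
\Delta:=\sum_{x\text{ heavy}}\delta_x\le4H\,\cE(\A,\B)\lesssim qm\,\cE(\A,\B).
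\end{equation}
Give each data point $x$ a probability vector $b_x$ on the set of types together with an extra element $*$. For an atom, it is the point mass at its type. For an anchor or a check point, it lists the coefficients in its definition. For a symbol point, it is the point mass at $*$. With $\tau_*=0$, the type part of $x$ is $\sum_ub_x(u)\tau_u$. Define the \emph{mass vector} of archetype $l$ as $\omega_l=\sum_i\A[i,l]\,b_{x_i}$.

Let $x$ be an anchor or a check point, and let $u\in\supp b_x$. Then $\langle\tau_u,x\rangle=b_x(u)$ and $\langle\tau_u,z_l\rangle\le\omega_l(u)$. Therefore
\begin{equation}\label{mass}
\sum_l\hat b_x(l)\,\omega_l(u)\ge b_x(u)-\delta_x .
\end{equation}
In particular, if $x$ is the anchor of the edge $\{u,u'\}$, then
\begin{equation}\label{out}
\sum_l\hat b_x(l)\big(1-\omega_l(u)-\omega_l(u')\big)\le2\delta_x .
\end{equation}

\emph{Step 1: the archetypes can be indexed by the types so that}
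\begin{equation}\label{match}
\sum_u\big(1-\omega_u(u)\big)\lesssim\Delta .
\end{equation}
If $\B=\B_s$, we keep the given indexing. Each anchor $x$ at $u$ then has $\hat b_x(u)=1/2$. Applying \eqref{out} to two such anchors $x,x'$ gives $1-\omega_u(u)\le4(\delta_x+\delta_{x'})$, and \eqref{match} follows.

For general $\B$, say that archetype $l$ is \emph{settled at} a type $u$ if $\omega_l(u)\ge0.9$. Call $u$ \emph{missing} if no archetype is settled at it, and let $g$ be the number of missing types. Consider an anchor $x$ of an edge $\{u,u'\}$ such that $u$ is missing and $\delta_x\le1/200$. By \eqref{mass}, the archetypes with $\omega_l(u)>0.1$ have total coefficient greater than $1/3$. By \eqref{out}, one of them has mass less than $0.03$ outside $\{u,u'\}$. This archetype satisfies
\[
0.1<\omega_l(u)<0.9,\qquad0.07<\omega_l(u')<0.9 .
\]
So it is not settled anywhere, and it determines the edge. At least $3g/2$ edges have a missing endpoint, and at most $200\Delta$ anchors have $\delta_x>1/200$. Counting archetypes gives $k\ge(k-g)+3g/2-200\Delta$. Hence $g\le400\Delta$.

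Assign to each type that is not missing one archetype settled at it. Assign the remaining $g$ \emph{spare} archetypes to the missing types arbitrarily. Let $\zeta_u$ be the total mass of the spare archetypes at $u$, so that $\sum_u\zeta_u\le g$. If $u$ is not missing and $x$ is an anchor at $u$, then \eqref{mass} gives
\[
\tfrac12-\delta_x\le\hat b_x(u)+0.1+\zeta_u .
\]
When $\delta_x,\zeta_u\le0.1$, this yields $\hat b_x(u)\ge0.2$. By \eqref{out} for two anchors $x,x'$ at $u$,
\[
1-\omega_u(u)\le10(\delta_x+\delta_{x'}+\zeta_u).
\]
The same bound is trivial if one of the three quantities exceeds $0.1$. Summing, and adding $g$ for the missing types, proves \eqref{match}.

\emph{Step 2: decoding.} Put $\iota_u=\sum_{l\ne u}\omega_l(u)$. By \eqref{match}, $\sum_u\iota_u\lesssim\Delta$. For an anchor or a check point $x$ and $u\in\supp b_x$, \eqref{mass} gives $\hat b_x(u)\ge b_x(u)-\delta_x-\iota_u$. Each support has at most $9$ elements, and each type lies in at most $3+\kappa$ supports. Summing over anchors and check points,
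\begin{equation}\label{coef}
\sum_x\|\hat b_x-b_x\|_1\le2\sum_x\sum_{u\in\supp b_x}(\delta_x+\iota_u)\lesssim\Delta .
\end{equation}

A data point that is not an atom of type $u$ has $b_x(u)\le8/9$. So column $u$ of $\A$ puts weight at most $9(1-\omega_u(u))$ on such points. For $u=(o,a,\sigma,i)$, let $\mu_u$ be the distribution on $\Sigma_o$ obtained by normalizing the weights of this column on the atoms of type $u$. If these weights all vanish, choose $\mu_u$ arbitrarily. Write $\sigma_u=\sigma$ and $\bar y_u=\sum_\lambda\mu_u(\lambda)y_o^a(\lambda)$. Then $\sum_u\|z_u-\tau_u-\sigma_u\bar y_u\|_2\lesssim\Delta$. Together with \eqref{coef}, this gives
\begin{equation}\label{labels}
\sum_x\Big\|\sum_ub_x(u)\,\sigma_u\bar y_u\Big\|_2\lesssim\Delta,
\end{equation}
where $x$ again runs over anchors and check points.

Let $\mu_o^a$ and $\bar y_o^a$ denote $\mu_u$ and $\bar y_u$ for $u=(o,a,+,1)$. Then $\mu^a=(\mu_v^a)_v$ is a fractional assignment. For the check point of $(w,a)$, the coordinates of the vector in \eqref{labels} are the differences between $\mu_v^a$ and the marginal of $\mu_w^a$ at $v$, for $v\in S_w$, divided by $8+|S_w|\le16$. Hence
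\begin{equation}\label{defsum}
\sum_a\df(\mu^a)\lesssim\Delta .
\end{equation}
For the anchor of $\{u,u'\}$, the vector in \eqref{labels} is $\pm\frac12(\bar y_u-\bar y_{u'})$. As $K_{3,3}$ is connected,
\begin{equation}\label{eta}
\sum_u\eta_u\lesssim\Delta,\qquad\text{where }\eta_u=\|z_u-\tau_u-\sigma\bar y_o^a\|_2\text{ for }u=(o,a,\sigma,i).
\end{equation}

\emph{Proof of (iii).} Let $\B=\B_s$. The symbol point $x=e_{v,s_v+a}$ is fitted by the average of the archetypes $u=(v,a,+,1)$ and $u'=(v,a,+,2)$. Hence $1-\mu_v^a(s_v)\le\delta_x+\eta_u+\eta_{u'}$, and these terms sum to $\mathcal O(\Delta)$ over inputs $v$ and $a\in\F$. Next, for any variable $v$, the distribution $\mu_v^a$ can charge an unused pair only if it was chosen arbitrarily. This requires $\omega_u(u)\le8/9$ for $u=(v,a,+,1)$, so $\sum_a\beta(\mu^a,\A)\lesssim\Delta$ by \eqref{match}. Add \eqref{defsum}, use \eqref{Delta}, and take the best $a$.

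\emph{Proof of (ii).} Let $(\A,\B)$ be optimal. For a symbol point $x=e_{v,\lambda}$, put $t_x=\max_a\mu_v^a(\lambda+a)$. Some archetype $u$ has $\langle z_u,x\rangle\ge1-\delta_x$. Among the symbol points with $\delta_x<1/2$, these archetypes are distinct, because label parts have $\ell_1$ norm at most $1$. On the other hand,
\[
\langle z_u,x\rangle\le\max\{1/8,t_x\}+\eta_u,
\]
which gives $1-t_x\le2(\delta_x+\eta_u)$. If $\delta_x\ge1/2$, we simply use $1-t_x\le2\delta_x$. By \eqref{eta}, $\sum_x(1-t_x)\lesssim\Delta$.

Every distribution $\nu$ satisfies $\|\nu\|_\infty\ge\sum_\lambda(2\nu(\lambda)-1)_+$. For an input $v$, it follows that $\sum_a\|\mu_v^a\|_\infty\ge\sum_\lambda(2t_{e_{v,\lambda}}-1)$. Both sums have $q$ terms, so
\[
\sum_{\text{inputs }v}\ \sum_a\big(1-\|\mu_v^a\|_\infty\big)\le2\sum_x(1-t_x)\lesssim\Delta .
\]
Replace each input distribution $\mu_v^a$ by the point mass at a most likely value. This changes the defects of at most $\kappa$ checks, each by at most $1-\|\mu_v^a\|_\infty$. Thus \eqref{defsum} holds for the resulting pure assignments. By \eqref{Delta}, the best $a$ proves (ii).
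\end{proof}

\subsection{A system that doubles its labels}

Fix $L\ge2$. Let $d_t=3\cdot2^t$, $D=d_L$ and $\Gamma=\mathrm{GL}_D(\F_2)$. Let $P_t\subseteq\F_2^D$ be the span of the standard basis vectors $e_1,\dots,e_{d_t}$. Linear maps into $\F$ are understood over $\F_2$.

For $2\le t\le L$, the quotient $P_t/P_{t-2}$ has dimension $3d_{t-2}$. Identify it with $\mathbb K^3$, where $\mathbb K$ is the field with $2^{d_{t-2}}\ge8$ elements. Choose distinct $\alpha_1,\dots,\alpha_6\in\mathbb K$, and let $Q_{t,i}\subseteq P_t$ be the preimage of the line $\mathbb K\cdot(1,\alpha_i,\alpha_i^2)$. By the Vandermonde determinant,
\begin{equation}\label{mds}
P_{t-2}\subseteq Q_{t,i},\qquad\dim Q_{t,i}=d_{t-1},\qquad\text{any three of the $Q_{t,i}$ span }P_t .
\end{equation}
Choose $h_{t,i}\in\Gamma$ with $h_{t,i}P_{t-1}=Q_{t,i}$.

The system $\mathcal N_L$ has a variable $(t,g)$ for each $0\le t\le L$ and $g\in\Gamma$. Its alphabet is the set of linear maps $gP_t\to\F$. The variables $(L,g)$ are the \emph{top variables}. There are also inputs $v_{g,i}$ for $g\in\Gamma$ and $i\in[6]$. For each $g$, the checks are as follows.
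\begin{itemize}
\item At level $1$: if $\phi$ is the value of $(1,g)$, then $(0,g)$ is the restriction of $\phi$, and $v_{g,i}=\phi(ge_i)$ for $i\in[6]$.
\item At each level $2\le t\le L$: the values of $(t-2,g)$ and of $(t-1,gh_{t,i})$, $i\in[6]$, are restrictions of the value of $(t,g)$.
\end{itemize}
There are $L|\Gamma|$ checks, and the degree is at most $8$. Each of the $q^D$ linear maps $f:\F_2^D\to\F$ gives a solution $s^f$ by restriction.

\begin{lemma}\label{lem:prop}
For every linear $f:\F_2^D\to\F$ and every fractional assignment $\mu$ of $\mathcal N_L$,
\[
\sum_{g\in\Gamma}\big(1-\mu_{(L,g)}(f)\big)\le14\df(\mu)+2\sum_{g,i}\big(1-\mu_{v_{g,i}}(f(ge_i))\big).
\]
\end{lemma}

\begin{proof}
Let $\delta_t=\sum_g\big(1-\mu_{(t,g)}(f|_{gP_t})\big)$. Let $\theta_t$ be the total defect of the checks at level $t$, and let $I$ be the last sum in the statement. A linear map on $gP_1$ is determined by its values at $ge_1,\dots,ge_6$. A union bound under the optimal distribution of each level-$1$ check therefore gives $\delta_1\le I+7\theta_1$.

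Let $t\ge2$ and let $\phi:gP_t\to\F$ be linear. For a subspace $P\subseteq P_t$, let $\chi(P)$ be $1$ if $\phi=f$ on $gP$, and $0$ otherwise. We claim that
\begin{equation}\label{key}
\chi(P_t)\ge\frac14\sum_{i=1}^6\chi(Q_{t,i})-\frac12\chi(P_{t-2}).
\end{equation}
If $\chi(P_t)=1$, both sides equal $1$. If $\chi(P_{t-2})=0$, both sides vanish. In the remaining case, \eqref{mds} shows that at most two of the $\chi(Q_{t,i})$ equal $1$, so the right side is at most $0$.

Average \eqref{key} under the optimal distribution of the check at $(t,g)$, and replace its marginals by those of $\mu$. This costs at most three times the defect of the check. Sum over $g$. Since $g\mapsto gh_{t,i}$ is a bijection of $\Gamma$, we get $\delta_t\le\frac32\delta_{t-1}-\frac12\delta_{t-2}+3\theta_t$. Equivalently,
\[
2\delta_t-\delta_{t-1}\le2\delta_{t-1}-\delta_{t-2}+6\theta_t .
\]
Hence $2\delta_t-\delta_{t-1}\le\xi:=2\delta_1+6\sum_{u=2}^L\theta_u$ for all $t\ge1$. As $\delta_1\le\xi$, induction gives $\delta_L\le\xi\le2I+14\df(\mu)$.
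\end{proof}

\begin{remark}
The negative term in \eqref{key} is what makes the constants independent of $L$. The subspaces $Q_{t,i}$ alone give only $\delta_t\le\frac32\delta_{t-1}+\mathcal O(\theta_t)$, which would limit the argument below to $L=\mathcal O(\log(1/\epsilon))$.
\end{remark}

\subsection{Dictionaries}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $L=\lfloor c_0/\epsilon\rfloor$ for a small absolute constant $c_0$, and take $\epsilon_0\le c_0/2$. Given $k$, let $q$ be the largest power of two with $54qL|\Gamma|\le k$. For $k\ge k_0(\epsilon)$ we have $k\le q^2$. Apply Lemma~\ref{lem:enc} to $\mathcal N_L$, obtaining $\X$ and a number $k'\le k$ of archetypes.

Let $T$ be a $(k,\epsilon)$-dictionary. It is also a $(k',\epsilon)$-dictionary, since $\B$ can be padded with zero rows. Fix a linear map $f$. By Lemma~\ref{lem:enc}(i), some $\A$ supported on $T$ has $\cE(\A,\B_{s^f})\le2\epsilon$. Lemmas~\ref{lem:enc}(iii) and~\ref{lem:prop} then give $\mu$ with
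\[
\sum_g\big(1-\mu_{(L,g)}(f)\big)+\beta(\mu,\A)\le CL|\Gamma|\epsilon<|\Gamma|,
\]
if $c_0$ is small enough. So for some $g$ we have $\mu_{(L,g)}(f)>0$, while $\mu_{(L,g)}$ charges only used pairs. Thus $T$ contains a point tagged $((L,g),f)$. Different maps $f$ give different points, and therefore
\[
|T|\ge q^D\ge k^{2^L}\ge k^{2^{c_0/(2\epsilon)}} .\qedhere
\]
\end{proof}

\subsection{Arbitrary preprocessing}

We use four known results.
\begin{enumerate}
\item[(F1)] \emph{Instance compression} (\cite{Drucker}; see \cite[Theorem 6]{Dell}). Let $t(n)$ be a polynomial and $\mathcal L$ any set of strings. Suppose that a randomized polynomial-time algorithm maps every set of at most $t(n)$ instances of 3SAT of length $n$ to a string of length $o(t(n))$. Suppose that this string lies in $\mathcal L$ with probability at least $2/3$ if some instance is satisfiable, and at most $1/3$ otherwise. Then $\collapse$.
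\item[(F2)] \emph{Universal factor graphs} (the reductions proving \cite[Theorems 1 and 5]{FJ}). There are $\rho\in(0,1)$ and a polynomial-time map from 3SAT instances of length $n$ to 3CNF formulas with the following properties. The number $m_0$ of clauses and the variables occurring in each clause depend only on $n$; only the signs depend on the instance. Satisfiable instances go to satisfiable formulas. For unsatisfiable instances, every assignment violates at least $\rho m_0$ clauses.
\item[(F3)] \emph{Linearity testing} (\cite{BLR}; see \cite[Chapter 2]{Goldreich}). If $\phi:\F_2^D\to\F$ violates $\phi(x)+\phi(y)=\phi(x+y)$ for a fraction $\delta<1/6$ of the pairs, then it differs from some linear map on at most a fraction $2\delta$ of the points.
\item[(F4)] \emph{Expanders} (see \cite[Lemma 2.1]{Dinur}). There is $h_0>0$ such that, on any number of vertices, one can construct in polynomial time a multigraph of absolutely bounded degree in which every set $U$ of at most half the vertices has at least $h_0|U|$ outgoing edges.
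\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Again let $L=\lfloor c_0/\epsilon\rfloor\ge2$ for a small absolute constant $c_0$. As $\epsilon$ is fixed, so are $L$, $D$ and $\Gamma$. Choose an integer $b$ with $n^b\ge nm_0$ for large $n$, and a power of two $q\in[n^b,2n^b)$. Put $t(n)=n^{bD}\le q^D$.

Given at most $t(n)$ instances of length $n$, apply (F2) to each. After padding with an unsatisfiable instance, we may index the resulting formulas $\psi_f$ by the $q^D$ linear maps $f:\F_2^D\to\F$.

\emph{The system.} Let $M=4^D|\Gamma|m_0$. There is an input $\phi(x)$ for each $x\in\F_2^D$. There is also an input for each Boolean variable occurring in the formulas, where $0,1\in\F$ stand for the truth values. The checks form three groups.
\begin{enumerate}
\item For each pair $(x,y)$, take $M/4^D$ copies of the check $\phi(x)+\phi(y)=\phi(x+y)$.
\item Take $M/|\Gamma|$ copies of $\mathcal N_L$, and in each identify $v_{g,i}$ with $\phi(ge_i)$. This gives $LM$ checks and $M$ top variables.
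\item Distribute the top variables equally among the $m_0$ clause positions. For a top variable $v$ at position $j$, add a check on $v$ and the at most three Boolean variables of that position. It allows a value $f$ for $v$ together with any truth values that satisfy clause $j$ of $\psi_f$.
\end{enumerate}
If some $\psi_f$ is satisfiable, this system has a solution.

Suppose instead that all instances are unsatisfiable. We claim that every pure $\mu$ has $\df(\mu)\ge\rho M/162$. Write $\df(\mu)=\gamma M$. We may assume $\gamma<1/18$. A violated check of the first group has defect at least $1/3$. By (F3), $\phi$ differs from some linear $f$ on at most a fraction $6\gamma$ of the points, and hence on at most a fraction $12\gamma$ of the nonzero points. For uniform $g$, the vector $ge_i$ is uniform among the nonzero points. Summing Lemma~\ref{lem:prop} over the copies of $\mathcal N_L$ gives
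\[
\sum_{\text{top }v}\big(1-\mu_v(f)\big)\le(14+2\cdot6\cdot12)\gamma M=158\gamma M .
\]
Read a truth assignment from the Boolean inputs, treating values other than $1$ as false. Let $w$ be a check of the third group, with top variable $v$, whose clause in $\psi_f$ is violated. The tuple formed by $f$ and the input values is then not allowed by $w$. A union bound over its at most four coordinates gives
\[
1\le1-\mu_v(f)+4\df_w(\mu).
\]
There are at least $\rho M$ such checks. So $\rho\le162\gamma$, which proves the claim.

\emph{Bounding the degree.} Only the inputs can lie in more than $8$ scopes. As in \cite{PY}, replace each input by one copy per occurrence, and join the copies by equality checks along the edges of an expander from (F4), ignoring loops. The new system has absolutely bounded degree and $\mathcal O(LM)$ checks, and it has a solution if the old one does.

Given a pure assignment $\mu'$ of the new system, define $\mu$ by giving each old input a most frequent value of its copies. A violated equality check has defect at least $1/2$. By expansion, the number of copies that disagree with $\mu$ is thus $\mathcal O(\df(\mu'))$. Each such copy changes the defect of one old check by at most $1$. Therefore $\df(\mu)\lesssim\df(\mu')$. If all instances are unsatisfiable, it follows that $\df(\mu')\gtrsim M$ for every pure $\mu'$.

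\emph{Part (a).} Apply Lemma~\ref{lem:enc} to the new system. All alphabets and lists have size $\mathcal O(q^D)$, so the construction takes time polynomial in $n$. It gives $k\lesssim qLM$, and hence $k\le q^2$ for large $n$. If some instance is satisfiable, then $\opt(\X)\le\epsilon$ by part (i) of the lemma. Otherwise, part (ii) gives $\opt(\X)\gtrsim1/L$, and so $\opt(\X)\ge4\epsilon$ if $c_0$ is small enough.

An $\epsilon$-compression of size $\mathcal O(k^{2^L})$ would map $(\X,k)$ to a string of length $\mathcal O(q^{2D/3})=o(t(n))$. Let $\mathcal L$ be the set of strings whose value is at most $2\epsilon$. Then (F1) gives $\collapse$. Since $L\ge c_0/(2\epsilon)$, this proves (a).

\emph{Part (b).} Suppose that such an algorithm finds sets of size $\mathcal O(k^s)$, where $s\ge1$. Run it, and stop with an empty output if $T$ is empty or too large. Otherwise apply Theorem~\ref{thm:sketch} and output $k$, $\widetilde\X_S$ and $\widetilde\X_T$. This takes $\mathcal O(k^{s+1})$ bits. With probability at least $\frac34\cdot0.9>\frac23$, the minimum of $\widetilde\cE$ is within $2\epsilon$ of $\opt(\X)$. We have obtained a $2\epsilon$-compression of size $\mathcal O(k^{s+1})$. So (b) follows from (a) after decreasing $c$ and $\epsilon_0$.
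\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ach} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. System Sci.} 66 (2003), 671--687.

\bibitem{AEMM} A.~Alcacer, I.~Epifanio, S.~Mair and M.~M{\o}rup. A survey on archetypal analysis. arXiv:2504.12392, 2025.

\bibitem{BHR} A.~Blum, S.~Har-Peled and B.~Raichel. Sparse approximation via generating point sets. \emph{ACM Trans. Algorithms} 15(3), 2019.

\bibitem{BLR} M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47 (1993), 549--595.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40 (2011), 120--145.

\bibitem{CMH} Y.~Chen, J.~Mairal and Z.~Harchaoui. Fast and robust archetypal analysis for representation learning. In \emph{CVPR}, 2014.

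\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

\bibitem{CB} A.~Cutler and L.~Breiman. Archetypal analysis. \emph{Technometrics} 36 (1994), 338--347.

\bibitem{DS} A.~Damle and Y.~Sun. A geometric approach to archetypal analysis and nonnegative matrix factorization. \emph{Technometrics} 59 (2017), 361--370.

\bibitem{Dell} H.~Dell. AND-compression of NP-complete problems: streamlined proof and minor observations. arXiv:1405.4472, 2014.

\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM} 61(4), 2014.

\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54(3), 2007.

\bibitem{Drucker} A.~Drucker. New limits to classical and quantum instance compression. \emph{SIAM J. Comput.} 44 (2015), 1443--1479.

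\bibitem{FJ} U.~Feige and S.~Jozeph. Universal factor graphs. In \emph{ICALP}, 2012. arXiv:1204.6484.

\bibitem{FSS} D.~Feldman, M.~Schmidt and C.~Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA and projective clustering. In \emph{SODA}, 2013.

\bibitem{FS} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. System Sci.} 77 (2011), 91--106.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008), 607--617.

\bibitem{Goldreich} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.

\bibitem{GO} R.~Graham and A.~M. Oberman. Approximate convex hulls: sketching the convex hull using curvature. arXiv:1703.01350, 2017.

\bibitem{HOWX} R.~Han, B.~Osting, D.~Wang and Y.~Xu. Probabilistic methods for approximate archetypal analysis. arXiv:2108.05767, 2021.

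\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{KMS} S.~Khot, D.~Minzer and M.~Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In \emph{STOC}, 2017.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LPRS} D.~Lokshtanov, F.~Panolan, M.~S. Ramanujan and S.~Saurabh. Lossy kernelization. In \emph{STOC}, 2017. arXiv:1604.04111.

\bibitem{MBB} S.~Mair, A.~Boubekki and U.~Brefeld. Frame-based data factorizations. In \emph{ICML}, 2017.

\bibitem{MB} S.~Mair and U.~Brefeld. Coresets for archetypal analysis. In \emph{NeurIPS}, 2019.

\bibitem{Malitsky} Y.~Malitsky. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602, 2017.

\bibitem{MH} M.~M{\o}rup and L.~K. Hansen. Archetypal analysis for machine learning and data mining. \emph{Neurocomputing} 80 (2012), 54--63.

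\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43 (1991), 425--440.

\bibitem{PR} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoret. Comput. Sci.} 381 (2007), 183--196.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{TKWB} C.~Thurau, K.~Kersting, M.~Wahabzada and C.~Bauckhage. Convex non-negative matrix factorization for massive datasets. \emph{Knowl. Inf. Syst.} 29 (2011), 457--478.

\end{thebibliography}

\end{document}
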